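# A Short Proof of the Duan–Canny Bounds for Modular L2-Norm Verification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Duan and Canny on testing the L2-norm of a fixed vector against a bound $L$, using independent random $\{-1,0,1\}$ projections reduced modulo $\phi$. The original proof bounds all moments of a projection by a multinomial expansion, and then handles wrap-around by a case analysis. Our proof needs neither step. For false acceptance, we replace each squared residue by a squared sine, which modular reduction does not change, and we use only its first two moments. For false rejection, we use the standard Gaussian linearization. Both bounds are obtained with their exact constants, for every dimension and every number of projections. The only condition on the modulus is $L\le\phi/22$, which is weaker than the original condition and is needed only for false acceptance.

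## 1 Introduction

Servers that add up secret-shared vectors need a way to exclude inputs that are too long. Duan and Canny [3] proposed to project each input on a few random directions and to check, in zero knowledge, the sum of the squared projections. Their main theorem [3, Theorem 3.1] bounds the probabilities that this test rejects a short vector or accepts a long one. The projections are computed modulo an integer $\phi$, so a long vector can have a small projection simply because the sum wraps around.

Without the modulus, the analysis belongs to the theory of Johnson–Lindenstrauss embeddings. Achlioptas [1] analyzed discrete projections by comparing their moments with Gaussian moments, and [3] proves a comparison of this kind by expanding each moment. The simplest treatment we know is that of Garivier and Pilliat [4]. They bound the upper tail by introducing an auxiliary Gaussian variable, and the lower tail by using the second and fourth moments.

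The modulus has required a second argument. The proof in [3] distinguishes two cases according to the largest entry of the vector. If all entries are small, it shows that wrap-around is unlikely and then neglects that event, although the stated bounds have no additive term to pay for it. If some entry is large, it conditions on the other coordinates and applies a binomial tail bound.

Related modular statements were later given by Gentry, Halevi and Lyubashevsky [5] and by Beullens and Seiler [2], with constants based on a Gaussian heuristic, and by Rothblum, Omri, Chen and Talwar [9]. These arguments also split into cases by the size of the entries, and [2, 9] use the Berry–Esseen theorem. Random projections remain in use in lattice-based proof systems [8]. We do not try to match the constants tuned for those systems.

**1.1 Our Results** We prove the theorem of [3] with no separate argument for wrap-around. The starting point is that, for a projection $\bar s$ with residue $s$,
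$$
\sin^2(\pi\bar s/\phi)=\sin^2(\pi s/\phi)\le \pi^2s^2/\phi^2 .
$$
The variable $Y$ on the left can be studied without reducing anything modulo $\phi$. Its first two moments are given by products of cosines, and we show that
$$
E[Y^2]\le 3E[Y]^2
$$
for every input vector (Lemma 1). This is the same inequality that drives the lower tail over the integers. Hence one Chernoff bound covers all vectors, however large their entries are. The dimension does not enter, and the hypothesis $L\le\phi/\max(56.5\sqrt m,2n)$ of [3] is relaxed to $L\le\phi/22$.

Several ingredients are standard. The upper tail is the argument of [10, Theorem 2.6] and [4, Section 2.1.1]. Bounding a lower tail through $e^{-y}\le1-y+y^2/2$ appears in [1, 3, 4, 7]. Comparing distance to the integers with a trigonometric function is a classical device in anti-concentration, as in Halász [6]. Our contribution is the moment inequality above, a circle analogue of Khintchine's fourth-moment inequality that we have not found elsewhere, and its use to remove the modular case analysis. The proof uses no result from these papers.

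## 2 Preliminaries

**2.1 The Test** We identify $\mathbb Z_\phi$ with the integers in $[-\phi/2,\phi/2)$. Fix a bound $L>0$ and a nonzero vector $d\in\mathbb Z_\phi^m$. The challenges $c_1,\dots,c_N$ are random vectors whose entries are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $\bar s_k=c_k\cdot d$, computed over the integers, and let $s_k\in\mathbb Z_\phi$ be its residue. The test accepts when
$$
z=\sum_{k=1}^N s_k^2\le NL^2/2 .
$$
The zero vector is always accepted. Throughout, we write
$$
\delta=L^2/|d|_2^2,\qquad \epsilon=\pi^2L^2/\phi^2 .
$$

As in the analysis of [3], the challenges are truly random, $d$ is fixed before they are drawn, and $z$ is an integer sum. The cryptographic implementation of the test is outside the scope of this paper.

**2.2 A Product Formula** Let $c$ be one challenge. For $x\in\mathbb R^m$ and $w\in\mathbb C$, independence gives
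$$
E[e^{w\,c\cdot x}]=\prod_{j=1}^m\frac{1+\cosh(w\,x[j])}{2}=\prod_{j=1}^m\cosh^2\frac{w\,x[j]}{2}.\tag{2.1}
$$
The upper tail uses real values of $w$. The lower tail uses only $w=2i$ and $w=4i$.

## 3 Error Bounds for the Test

**THEOREM 3.1.** *In the setting of Section 2.1, the following hold for all $m,N\ge1$.*

*(a) If $\delta>2$, then*
$$
\Pr[z\ge NL^2/2]\le\left(\tfrac\delta2\exp\left(1-\tfrac\delta2\right)\right)^N .
$$

*(b) If $|d|_2>L$ and $L\le\phi/22$, then*
$$
\Pr[z\le NL^2/2]\le\left(\left(\tfrac78-\tfrac5{24}\delta+\tfrac{75}{288}\delta^2\right)\exp\left(\tfrac12\delta-\tfrac5{12}\delta^2\right)\right)^N .
$$

*If the projections are not reduced modulo $\phi$, both bounds hold with no condition relating $L$ and $\phi$.*

The proof is in Appendix A. The theorem contains [3, Theorem 3.1], because $L\le\phi/\max(56.5\sqrt m,2n)$ implies $L\le\phi/22$. The term $2n$, where $n$ is the number of users, keeps the sum of all users' vectors from wrapping around. It is still needed for that purpose, but it has no role in the error bounds.

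The proof also gives two estimates that require no further condition on $\phi$:
$$
\Pr[z\ge NL^2/2]\le(\delta e^{1-\delta})^{N/2}\qquad\text{if }\delta>1,\tag{3.1}
$$
$$
\Pr[z\le NL^2/2]\le e^{-N(1-\delta-\epsilon)^2/6}\qquad\text{if }\delta+\epsilon\le1.\tag{3.2}
$$
Thus in (3.2) the entire cost of modular arithmetic is that $\delta$ is replaced by $\delta+\epsilon$. Under the hypothesis of [3] we have $\epsilon<0.0031$. For a vector of norm $2L$, (3.2) then gives at most $0.912^N$, where part (b) gives about $0.9265^N$.

## 4 Conclusion

A squared sine satisfies the same second-moment inequality as a squared projection, and it is unchanged by modular reduction. As a result, the false acceptance bound of Duan and Canny follows from one Chernoff estimate whenever $L\le\phi/22$. We have not optimized the constant $22$. Some condition of this kind is necessary, since every vector is accepted when $L\ge\phi/\sqrt2$.

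## A Proof of Theorem 3.1

We prove the modular statements. The integer statements follow by choosing $\phi$ larger than both $22L$ and $2\sum_j|d[j]|$, so that $s_k=\bar s_k$ always. The lower tail uses Lemma 1, which is proved in Section A.1.

### Upper Tail

Let $\delta>1$. By (2.1) and $\cosh y\le e^{y^2/2}$, we have $E[e^{w\bar s_k}]\le e^{w^2|d|_2^2/4}$ for real $w$. Also $|s_k|\le|\bar s_k|$, since $s_k$ has the least absolute value in its residue class.

Let $g$ be an independent standard Gaussian variable, and put $t=(1-1/\delta)/|d|_2^2$. Averaging first over $g$ and then, instead, first over $c_k$ gives
$$
E[e^{ts_k^2}]\le E[e^{t\bar s_k^2}]=E[e^{\sqrt{2t}\,g\bar s_k}]\le E[e^{t|d|_2^2g^2/2}]=(1-t|d|_2^2)^{-1/2}=\sqrt\delta .
$$
Since $tL^2=\delta-1$, Markov's inequality for $e^{tz}$ yields
$$
\Pr[z\ge NL^2/2]\le(\delta e^{1-\delta})^{N/2},
$$
which is (3.1). For $\delta>2$ we have $e\delta>4$, so $\delta e^{1-\delta}\le\left(\frac\delta2e^{1-\delta/2}\right)^2$. This proves (a).

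### Lower Tail

Put
$$
Y_k=\sin^2(\pi\bar s_k/\phi)=\sin^2(\pi s_k/\phi)\le\pi^2s_k^2/\phi^2 .
$$
The $Y_k$ are independent and have a common mean $\mu$. The vector $x=\pi d/\phi$ has entries in $[-\pi/2,\pi/2]$ and satisfies $|x|_2^2=\epsilon/\delta$. Lemma 1 therefore gives
$$
\mu\ge\frac{\epsilon}{2(\delta+\epsilon)}>0,\qquad E[Y_k^2]\le3\mu^2 .
$$

By the first inequality, $z\le NL^2/2$ implies $\sum_kY_k\le N\epsilon/2\le N\mu(\delta+\epsilon)$. By the second, together with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, every $t\ge0$ satisfies
$$
E[e^{-tY_k/\mu}]\le h(t):=1-t+\tfrac32t^2 .
$$
Markov's inequality for $\exp(-t\sum_kY_k/\mu)$ now gives
$$
\Pr[z\le NL^2/2]\le\left(h(t)\,e^{t(\delta+\epsilon)}\right)^N\qquad(t\ge0).\tag{A.1}
$$

It remains to choose $t$. If $\delta+\epsilon\le1$, the choice $t=(1-\delta-\epsilon)/3$ and the bound $h(t)\le e^{-t+3t^2/2}$ give (3.2).

For (b), let $u=\frac12-\frac5{12}\delta$. The bound claimed in (b) is exactly $\left(h(u)e^{u\delta}\right)^N$. Since $0<\delta<1$, we have $\frac1{12}<u<\frac12$, and so
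$$
h(u)=\tfrac56+\tfrac32\left(u-\tfrac13\right)^2\in\left[\tfrac56,1\right].
$$
Since $L\le\phi/22$, we also have $\epsilon\le\pi^2/484<1/48<u/4$. Take $t=u/2$. Then
$$
h(t)-h(u)=t\left(1-\tfrac94u\right)=t\left(\tfrac56\delta-\tfrac u4\right)\le t\left(\tfrac56\delta-\epsilon\right)\le t\,h(u)(\delta-\epsilon).
$$
Hence $h(t)\le h(u)\left(1+t(\delta-\epsilon)\right)\le h(u)e^{t(\delta-\epsilon)}$, that is,
$$
h(t)e^{t(\delta+\epsilon)}\le h(u)e^{u\delta}.
$$
Substituting in (A.1) proves (b). ∎

### A.1 Lemma 1

*Let $c$ be a challenge vector, let $x\in[-\pi/2,\pi/2]^m$, and put $Y=\sin^2(c\cdot x)$. Then*
$$
E[Y]\ge\frac{|x|_2^2}{2(1+|x|_2^2)}\qquad\text{and}\qquad E[Y^2]\le3E[Y]^2 .
$$

**Proof** Put $p_j=\cos^2x[j]$. Taking $w=2i$ and $w=4i$ in (2.1) gives
$$
P:=E[\cos(2\,c\cdot x)]=\prod_jp_j,\qquad Q:=E[\cos(4\,c\cdot x)]=\prod_j(2p_j-1)^2 .
$$
From $2\sin^2\theta=1-\cos2\theta$ and $8\sin^4\theta=3-4\cos2\theta+\cos4\theta$ we get
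$$
2E[Y]=1-P,\qquad 8E[Y^2]=3-4P+Q .
$$

On $[-\pi/2,\pi/2]$ we have $|\theta\cos\theta|\le|\sin\theta|$, so $p_j\le1/(1+x[j]^2)$. Thus $P\le1/(1+|x|_2^2)$, which is the first claim.

The second claim is equivalent to $Q\le f(P)$, where $f(r)=3-8r+6r^2$. For $p,r\in[0,1]$,
$$
f(pr)-(2p-1)^2f(r)=2r(4-3r)(1-p)^2+12p(1-p)(1-r)^2\ge0 .
$$
(Both sides of the identity expand to $(1-p)\left[12p+8(1-4p)r+6(3p-1)r^2\right]$.) Applying this once for each coordinate gives
$$
f(p_1\cdots p_m)\ge(2p_m-1)^2f(p_1\cdots p_{m-1})\ge\cdots\ge Q\,f(1)=Q .\qquad∎
$$
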